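# A CRITERION FOR THE LIGHT TAIL OF THE MAXIMUM OF RANDOM FIELDS WITH SMOOTH INCREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded random field whose values are bounded in an Orlicz space $Or(\Phi)$ may have a heavy-tailed maximum. We determine how much smoothness of the laws of the increments excludes this. Consider the fields whose normalized increments have characteristic functions of order $e^{-w(c\lambda)}$, uniformly, where $w$ is a given nondecreasing function. If this class is non-trivial, then boundedness forces a light tail of the maximum exactly when
$$\Phi^{-1}(e^p)=O\Big(1+\int_1^\infty \min(w(\lambda),p)\,\lambda^{-2}d\lambda\Big).$$
In that case the tail of the maximum is dominated by the tails at two points. Otherwise it can be arbitrarily heavy. We also show that the normal law is the only non-degenerate symmetric infinitely divisible law of increments that forces Fernique's inequality.

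## 1. Notation. Statement of the problem.

In 2008 Ostrovsky [12] proposed the following hypothesis $H$. Let $\theta(t)$, $t\in T$, be a separable random field, bounded with probability one, and let
$$\sup_{t\in T}\|\theta(t)\|_{Or(\Phi)}<\infty \tag{1}$$
for a Young function $\Phi$. Then $M=\sup_t|\theta(t)|$ should belong to $Or(\Psi)$ for every Young function $\Psi\ll\Phi$.

Ostrovsky and Sirota [13] disproved $H$ by means of random variables with disjoint supports. For centered Gaussian fields, however, $H$ is true with $\Psi=\Phi$, by Fernique's theorem [5]. Comparisons of strong and weak moments are also known for independent coordinates with regularly growing moments [10] and for log-concave vectors [17].

A related question is when boundedness implies the existence of a majorizing measure. Talagrand [15] proved this for Gaussian fields; see [11], [16] for recent proofs and [1] for Bernoulli processes. Pathak and Zhivotovskiy [14] extended the Gaussian lower bound to vectors whose translates satisfy a quadratic bound on relative entropy. All these positive results make assumptions on the joint law of the whole field.

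The increments in the example of [13] have large atoms, while Gaussian increments have very smooth laws. The idea that smoothness of increments obstructs boundedness is due to Berman [2], [3], who obtained sufficient conditions for unboundedness through local times.

**The aim of this article is a necessary and sufficient condition on the smoothness of single increments under which $H$ becomes true.**

The Young function is arbitrary, and the rate of smoothness is only assumed monotone. Nothing is assumed about distributions of dimension three or more.

**Notation and definitions.**

**A.** Throughout, ${\bf P}(\Omega)=1$. A Young function $\Phi$ is even, convex and strictly increasing on $[0,\infty)$, with $\Phi(0)=0$. We write $\|\cdot\|$ for the Luxemburg norm of $Or(\Phi)$ and put $Q(p)=\Phi^{-1}(e^p)$. By Markov's inequality,
$${\bf P}\big(|\zeta|>\|\zeta\|\,Q(p)\big)\le e^{-p}. \tag{2}$$
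Separability is used only to compute $M$ over a countable set.

**B.** A *rate* is a nondecreasing function $w:[0,\infty)\to[0,\infty)$ with $w(0)=0$. For $L\ge1$, a variable $\zeta\in Or(\Phi)$ is *$L$-smooth* if
$$|{\bf E}e^{i\lambda\zeta}|\le L\exp\big(-w(\lambda\|\zeta\|/L)\big),\qquad \lambda>0. \tag{3}$$
This property is invariant under dilations of $\zeta$. A field has *smooth increments* if all the differences $\theta(s)-\theta(t)$ are $L$-smooth with a common $L$. For $w=0$, condition (3) is void.

The pair $(\Phi,w)$ is *admissible* if some non-zero variable is $L$-smooth for some $L$. For other pairs, a field with smooth increments does not depend on $t$.

**C.** We put
$$F(p)=1+\int_1^\infty\min(w(\lambda),p)\,\frac{d\lambda}{\lambda^2},\qquad 0\le p\le\infty. \tag{4}$$
This function is concave and nondecreasing. In particular $F(cp)\le cF(p)$ for $c\ge1$.

**D.** For a finite pseudo-metric space $(T,d)$ with diameter $D$ and closed balls $B(t,\varepsilon)$, let
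$$J_\mu(t)=\int_0^D F\Big(\log\frac1{\mu(B(t,\varepsilon))}\Big)d\varepsilon,\qquad \Gamma(T,d)=\min_\mu\max_{t}J_\mu(t).$$
Here $\mu$ runs over the probability measures on $T$. The minimum exists because $J_\mu(t)$ is lower semicontinuous in $\mu$. Since $F\ge1$, we have $\Gamma\ge D$.

## 2. Main result.

The criterion is
$$\sup_{p\ge1}\ Q(p)/F(p)<\infty. \tag{5}$$
We shall see in (8) that every admissible pair satisfies the opposite bound $F=O(Q)$, which is a form of the uncertainty principle. So (5) says that the tails are as light as the smoothness permits.

**Theorem 1.** *Let $(\Phi,w)$ be admissible. The hypothesis $H$ holds for all fields with smooth increments if and only if (5) holds. More precisely:*

**A.** *Assume (5). Let $\theta$ be a separable field with $L$-smooth increments, and let ${\bf P}(M\le u)\ge\delta$ for some $u,\delta>0$. Then there are two points $a,b\in T$ such that*
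$${\bf P}(M>Cx)\le 2\,{\bf P}\big(|\theta(a)|+|\theta(b)|>x\big),\qquad x\ge u, \tag{6}$$
*where $C=C(\Phi,w,L,\delta)$. Hence $M<\infty$ almost surely, and (1) implies $M\in Or(\Phi)$.*

**B.** *Assume that (5) fails, and let $h(x)$ be any function decreasing to $0$ as $x\to\infty$. On the compact space $T=\{1,2,\dots,\infty\}$ there is a centered field with smooth increments, satisfying (1) and continuous both almost surely and in $Or(\Phi)$, such that*
$${\bf P}(M>x)\ge h(x)\quad\text{for all large }x.$$
*There is also a centered field with smooth increments, satisfying (1), for which ${\bf P}(M<\infty)=1/2$.*

With $h(x)=1/\log(e+x)$, the maximum in part B belongs to no Orlicz space. So there is no intermediate case.

**Proof.** Steps 1–4 prove A and steps 5–7 prove B.

**1. The logarithmic integral.** We recall a classical estimate (see [9]). If $|W|\le u$ and $\varphi$ is the characteristic function of $W$, then
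$$\int_0^\infty\log\frac1{|\varphi(\lambda)|}\,\frac{d\lambda}{\lambda^2}\le\frac{\pi u}2. \tag{7}$$
Indeed, the entire function $g(z)=\varphi(z)\varphi(-z)e^{2iuz}$ is bounded by $1$ in the closed upper half-plane. By Jensen's inequality, $g(iy)\ge e^{-2uy}$ for $y>0$. Since $\log|g|$ is majorized by the Poisson integral of its boundary values,
$$-2uy\le\frac4\pi\int_0^\infty\frac{y\log|\varphi(\lambda)|}{\lambda^2+y^2}\,d\lambda .$$
Dividing by $y$ and letting $y\downarrow0$ gives (7).

Now suppose that $|{\bf E}e^{i\lambda\zeta}|\le Le^{-w(\lambda)}$ for $\lambda>0$, and that ${\bf P}(|\zeta|>x)\le e^{-p}$ with $p\ge1$. The characteristic function of $\zeta$ conditioned on $|\zeta|\le x$ has modulus at most $(2L+2)e^{-\min(w(\lambda),p)}$. By (7),
$$F(p)\le 1+\log(2L+2)+\pi x/2. \tag{8}$$

**2. A majorizing measure.** Let $w$ be unbounded and let $(T,d)$ be a finite pseudo-metric space. Suppose that
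$$|{\bf E}e^{i\lambda(\theta(s)-\theta(t))}|\le Le^{-w(\lambda d(s,t))},\qquad s,t\in T,\ \lambda>0, \tag{9}$$
and that the event $A=\{M\le u\}$ has probability at least $\delta$. We claim that
$$D\le\Gamma(T,d)\le C(w,L,\delta)\,u. \tag{10}$$

We may assume $D>0$. Let $\Delta$ be the increment between two points at distance $D$. On $A$ we have $|\Delta|\le2u$, so
$$\frac\delta2\le{\bf E}\Big(\frac{\sin(\Delta/2u)}{\Delta/2u}\Big)^2=\int_{-1}^1(1-|y|)\,{\bf E}e^{iy\Delta/u}\,dy\le2L\int_0^1e^{-w(yD/u)}dy .$$
The right side tends to $0$ as $D/u\to\infty$. Hence $D\le C(w,L,\delta)u$.

Fix a probability measure $\mu=(\mu_t)$ and $\lambda>0$. The sums below run over the support of $\mu$. Put
$$e_t=e^{i\lambda\theta(t)}\in L_2({\bf P}),\qquad U_t=\sum_s\mu_s|\langle e_s,e_t\rangle|,\qquad \varphi_t(\lambda)={\bf E}(e_t\mid A).$$
We use Selberg's form of Bessel's inequality [4]:
$$\Sigma:=\sum_t\mu_t\frac{|\langle I_A,e_t\rangle|^2}{U_t}\le{\bf P}(A).$$
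To check it, let $b_t=\langle I_A,e_t\rangle/U_t$ and $f=\sum\mu_tb_te_t$. The bound $2|b_sb_t|\le|b_s|^2+|b_t|^2$ gives ${\bf E}|f|^2\le\sum\mu_t|b_t|^2U_t=\Sigma$. Therefore $\Sigma=\langle I_A,f\rangle\le({\bf P}(A)\Sigma)^{1/2}$.

It follows that $\sum\mu_t|\varphi_t|^2/U_t\le1/\delta$. By concavity of the logarithm,
$$\sum_t\mu_t\log\frac1{U_t}\le\log\frac1\delta+2\sum_t\mu_t\log\frac1{|\varphi_t(\lambda)|}. \tag{11}$$

Write $H_t(\varepsilon)=-\log\mu(B(t,\varepsilon))$ and
$$V_t(\lambda)=\sup_{0<\varepsilon\le D}\min\big(H_t(\varepsilon),w(\lambda\varepsilon)\big).$$
By (9), $U_t\le e^{-H_t(\varepsilon)}+Le^{-w(\lambda\varepsilon)}$ for each $\varepsilon$. Thus $V_t(\lambda)\le\log(1+L)+\log(1/U_t)$. We insert this in (11), integrate, and apply (7) to each $\varphi_t$:
$$\sum_t\mu_t\int_{1/D}^\infty V_t(\lambda)\frac{d\lambda}{\lambda^2}\le D\log\frac{1+L}\delta+\pi u. \tag{12}$$

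For $y>0$ let $v(y)=\int_1^\infty I(w(\lambda)>y)\lambda^{-2}d\lambda$, so that $F(p)=1+\int_0^pv(y)\,dy$. Let $\ell_t(y)$ be the length of the interval $\{\varepsilon\in(0,D]:H_t(\varepsilon)>y\}$. By Fubini's theorem,
$$J_\mu(t)=D+\int_0^\infty \ell_t(y)v(y)\,dy.$$
If $0<\varepsilon<\ell_t(y)$, the set $\{\lambda\ge1/D:V_t(\lambda)>y\}$ contains $\{\lambda\ge1/\varepsilon:w(\lambda\varepsilon)>y\}$. The latter has measure $\varepsilon v(y)$ with respect to $\lambda^{-2}d\lambda$. Letting $\varepsilon\uparrow\ell_t(y)$ and integrating in $y$, we see that the integral in (12) is at least $J_\mu(t)-D$. Consequently, for every $\mu$,
$$\sum_t\mu_tJ_\mu(t)\le K:=\pi u+D\Big(1+\log\frac{1+L}\delta\Big).$$

The sets $\{\mu:J_\mu(t)\le K\}$, $t\in T$, are closed. Each $\mu$ belongs to one of them whose index $t$ lies in the support of $\mu$. By the Knaster–Kuratowski–Mazurkiewicz lemma [8], closed subsets of a simplex with this property have a common point. So $\Gamma\le K$, which proves (10).

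**3. Nets.** Let $F$ be unbounded, hence strictly increasing, and let $(T,d)$ be finite. Given $p\ge1$, define $p_k$ by $F(p_k)=2^kF(p)$, $k\ge0$. Then $p_k\ge2^kp$.

Let $\mu$ attain $\Gamma=\Gamma(T,d)$, and put
$$r_k(t)=\min\{r\ge0:\mu(B(t,r))\ge e^{-p_k}\}.$$
These radii are at most $D$ and do not increase with $k$. The inequality $r_k(t)>\varepsilon$ means that $p_k<H_t(\varepsilon)$. Summing a geometric progression and integrating in $\varepsilon$, we get
$$\sum_{k\ge0}F(p_k)r_k(t)\le2J_\mu(t)\le2\Gamma. \tag{13}$$
As $T$ is finite, $r_k(t)=0$ for large $k$.

For fixed $k$, list the points in order of nondecreasing $r_k$. Keep a point $t$ if $B(t,r_k(t))$ is disjoint from the balls of the points already kept. At most $e^{p_k}$ points are kept. Every ball meets a kept ball of no larger radius. We obtain a map $\pi_k:T\to T$ with
$$|\pi_k(T)|\le e^{p_k},\qquad d(t,\pi_kt)\le2r_k(t). \tag{14}$$

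**4. Proof of A.** By (5), both $F$ and $w$ are unbounded. Put $d(s,t)=\|\theta(s)-\theta(t)\|/L$, so that (9) holds. By (2) and (5), there is $\kappa=\kappa(\Phi,w,L)$ such that
$${\bf P}\big(|\theta(s)-\theta(t)|>\kappa\,d(s,t)F(p)\big)\le e^{-p},\qquad p\ge1.$$
By (10) applied to pairs of points, the diameter $D$ of $T$ is at most $Cu$. The case $D=0$ is trivial. Otherwise choose $a,b$ with $d(a,b)\ge D/2$.

Fix $p\ge1$ and a finite set $T'\supset\{a,b\}$, and apply step 3 to $T'$. Outside an event of probability at most
$$e^{-3p}+\sum_{k\ge1}e^{-2p_k}\le e^{-p},$$
we have, for all $t\in T'$ and $k\ge1$,
$$|\theta(\pi_0t)-\theta(a)|\le\kappa DF(4p)\le4\kappa DF(p),$$
$$|\theta(\pi_kt)-\theta(\pi_{k-1}t)|\le4\kappa\,r_{k-1}(t)F(4p_k)\le32\kappa\,r_{k-1}(t)F(p_{k-1}).$$
For large $k$, $\theta(\pi_kt)=\theta(t)$ almost surely. We sum these inequalities, use (13) and (10), and let $T'$ increase. This gives
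$${\bf P}\Big(\sup_t|\theta(t)-\theta(a)|>C\big(u+DF(p)\big)\Big)\le e^{-p}. \tag{15}$$

Let $x\ge u$ and $q={\bf P}(|\theta(a)|+|\theta(b)|>x)$. If $q>1/e$, take $p=1$; then $DF(p)\le2D\le Cx$.

If $q\le1/e$, apply (8) to $\zeta=(\theta(a)-\theta(b))/d(a,b)$. It gives $DF(p)\le Cx$ for every $p\ge1$ with $q\le e^{-p}$. Since $F$ is unbounded, $q>0$, and we take $p=\log(1/q)$.

In both cases (15) yields ${\bf P}(\sup_t|\theta(t)-\theta(a)|>Cx)\le q$. Together with ${\bf P}(|\theta(a)|>x)\le q$, this proves (6).

Integrating (6), we obtain for every $c>0$
$${\bf E}\,\Phi(cM/C)\le\Phi(cu)+2\,{\bf E}\,\Phi\big(c|\theta(a)|+c|\theta(b)|\big).$$
Under (1) the right side is finite for small $c$. Part A is proved.

**5. Smooth variables concentrated at the level $F(p)$.** For any rate $w$ and any $p\ge1$ there is a variable $S_p$ with
$$|{\bf E}e^{i\lambda S_p}|\le e^{w(1)}e^{-w(|\lambda|)},\qquad {\bf P}(|S_p|>110F(p))\le e^{-p}. \tag{16}$$
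We use Ingham's construction [7] at low frequencies and a band-limited density at high ones.

Comparison with the integral in (4) over the intervals $[2^{j+1},2^{j+2}]$ gives
$$\sum_{j\ge0}2^{-j}\min(w(2^{j+1}),p)\le4(F(p)-1). \tag{17}$$
Let $m$ be the first $j\ge0$ with $w(2^{j+1})>p$, and let $m=\infty$ if there is none. For each $j<m$ take $\lceil w(2^{j+1})\rceil$ variables uniform on $[-e2^{-j},e2^{-j}]$, all independent. Their sum $S'$ satisfies $|S'|\le4eF(p)$ by (17).

For $2^j\le|\lambda|\le2^{j+1}$, each variable of the $j$-th group has characteristic function of modulus at most $1/e$. Hence $S'$ satisfies the first bound in (16) for $|\lambda|\le2^m$. If $m=\infty$, put $S_p=S'$.

If $m<\infty$, let $n=\lceil p\rceil$, and let $Y$ be independent of $S'$ with density proportional to $(\sin x/x)^{2n}$. Its characteristic function vanishes for $|\lambda|\ge2n$. The integral of $(\sin x/x)^{2n}$ is at least $2\cdot2^{-n}$ over $[-1,1]$ and at most $2\cdot6^{-n}$ over $|x|>6$. So ${\bf P}(|Y|>6)\le3^{-n}\le e^{-p}$.

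Put $S_p=S'+2n2^{-m}Y$. Its characteristic function vanishes for $|\lambda|\ge2^m$. By (17), $12n2^{-m}\le24p\,2^{-m}\le96F(p)$. This proves (16).

**6. A cut-off that preserves smoothness.** The variables $S_p$ need not lie in $Or(\Phi)$. We therefore use them to truncate a fixed smooth law. We claim that there are a constant $L_1\ge1$ and symmetric variables $Z_p$, $p\ge1$, with
$$\|Z_p\|\le L_1,\qquad|{\bf E}e^{i\lambda Z_p}|\le L_1e^{-w(|\lambda|)},\qquad{\bf P}(|Z_p|>L_1F(p))\le e^{-p}. \tag{18}$$

By admissibility and a dilation, there is $Z\in Or(\Phi)$ whose law $\gamma$ has characteristic function $|\hat\gamma(\lambda)|\le Le^{-w(|\lambda|)}$. Fix $R_0$ with ${\bf P}(|Z|\le R_0)\ge1/2$. Fix also a $C^\infty$ function $0\le\tau\le1$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Write $\tau(x)=\int e^{i\eta x}\sigma(\eta)d\eta$, where $\sigma$ is integrable. Put
$$S=S_{p+3},\qquad R=R_0+110F(p+3),\qquad\chi(x)={\bf E}\,\tau\big((x-S)/R\big).$$
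Then $R\le(R_0+440)F(p)$. Moreover $\chi\ge1/2$ on $[-R,R]$, and $\chi(x)\le e^{-p-3}$ for $|x|>4R$.

Thus $\int\chi\,d\gamma\ge1/4$. Let $W$ have the law proportional to $\chi\,d\gamma$. This law is at most $4\gamma$, so $\|W\|\le4\|Z\|$. Also ${\bf P}(|W|>4R)\le4e^{-p-3}$. Finally,
$$\int e^{i\lambda x}\chi(x)\,\gamma(dx)=\int\hat\gamma(\lambda+\eta/R)\;{\bf E}e^{-i\eta S/R}\;\sigma(\eta)\,d\eta .$$
One of the numbers $|\lambda+\eta/R|$ and $|\eta/R|$ is at least $|\lambda|/2$. Hence $|{\bf E}e^{i\lambda W}|\le Ce^{-w(|\lambda|/2)}$, with $C$ independent of $p$. If $W'$ is an independent copy of $W$, then $Z_p=2(W-W')$ satisfies (18).

**7. Proof of B.** We add independent smooth noise to variables with disjoint supports of the kind used in [13].

Choose $0<x_0<x_1<\dots\to\infty$ with $h(x_{k-1})\le2^{-k-1}$ for $k\ge1$. Since (5) fails, there are $q_k\ge k$ with $Q(q_k)\ge2^kx_kF(q_k)$. Put
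$$c_k=x_k/Q(q_k)\le2^{-k}/F(q_k).$$

Divide the positive integers into consecutive blocks $T_k$ of size $\lceil e^{q_k}\rceil$. Take disjoint events $E_k$ with ${\bf P}(E_k)=2^{-k}$, and split each $E_k$ into equally likely events $A_n$, $n\in T_k$. For $n\in T_k$ let $\zeta_n$ have the law of $Z_{3q_k}$. Let $\epsilon$ be a random sign. The $\zeta_n$ and $\epsilon$ are taken independent of each other and of the events. Define
$$\theta(n)=c_k\big(\zeta_n+\epsilon\,Q(q_k)I(A_n)\big),\quad n\in T_k;\qquad\theta(\infty)=0. \tag{19}$$

This field is centered. Since ${\bf P}(A_n)\le e^{-q_k}$, we have $\|Q(q_k)I(A_n)\|\le1$. So $\|\theta(n)\|\le(L_1+1)c_k\to0$, which gives (1) and continuity in $Or(\Phi)$.

Take two distinct points, and let $c$ be the larger of their coefficients, the coefficient of $\infty$ being $0$. Their increment has norm at most $2(L_1+1)c$. It contains an independent summand $\pm c\zeta_n$, so its characteristic function is bounded by $L_1e^{-w(c\lambda)}$. Thus all increments are $2(L_1+1)$-smooth.

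By (18), the probability that $\max_{n\in T_k}|\zeta_n|>3L_1F(q_k)$ is at most $2e^{-2q_k}$, which is summable. By the Borel–Cantelli lemma, almost surely
$$c_k\max_{n\in T_k}|\zeta_n|\le3L_12^{-k}\quad\text{for large }k. \tag{20}$$
At most one of the events $A_n$ occurs. Hence $\theta(n)\to0$, and the field is continuous almost surely.

Given $A_n$ with $n\in T_k$, we have $|\theta(n)|\ge x_k$ with probability at least $1/2$, by the symmetry of $\zeta_n$. So for $x_{k-1}\le x<x_k$,
$${\bf P}(M>x)\ge2^{-k-1}\ge h(x).$$

For the last assertion, repeat the construction with all the $E_k$ equal to one event $E$ of probability $1/2$. The norm bounds, the smoothness and (20) are unchanged. The field is then almost surely bounded off $E$ and unbounded on $E$. ∎

## 3. Two complements.

We first show that the bound of step 2 has the right order on every space. This gives an exact form of Berman's principle for condition (9). No Orlicz condition is involved.

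**Theorem 2.** *Let the rate $w$ satisfy $\int_1^\infty w(\lambda)\lambda^{-2}d\lambda=\infty$. Let $(T,d)$ be a countable pseudo-metric space, and let $\Gamma^*$ be the supremum of $\Gamma(T',d)$ over its finite subsets.*

**A.** *If $\Gamma^*=\infty$, every field satisfying (9) is almost surely unbounded.*

**B.** *If $\Gamma^*<\infty$, there is a field satisfying (9) with $L=e^{w(1)}$ such that ${\bf P}(M\le8000\,\Gamma^*)\ge1/2$.*

**Proof.** Part A follows from (10). We prove B.

**1.** Let $T$ be finite. Apply step 3 with $p=1$, and put $r_{-1}(t)=D$. Take independent variables $S_{k,s}$, $k\ge0$, $s\in\pi_k(T)$, with $S_{k,s}$ distributed as $S_{3p_k}$. Define
$$\theta(t)=\sum_{k\ge0}4r_{k-1}(t)\,S_{k,\pi_kt}.$$

Suppose $d(s,t)>0$, and let $k\ge0$ be the first index with $d(s,t)>2r_k(s)+2r_k(t)$. Then $\pi_ks\ne\pi_kt$ by (14), and $d(s,t)\le4\max(r_{k-1}(s),r_{k-1}(t))$. So $\theta(s)-\theta(t)$ contains an independent copy of $S_{3p_k}$ with a coefficient of modulus at least $d(s,t)$. Now (16) gives (9).

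By (13) and $F(1)\le2$, we have $\sum_k4r_{k-1}(t)F(p_k)\le24\Gamma$. Therefore
$$|\theta(t)|\le24\,\Gamma\,\sup_k|S_{k,\pi_kt}|/F(p_k). \tag{21}$$
With probability at least $1-\sum_ke^{-2p_k}\ge1/2$, we have $|S_{k,s}|\le330F(p_k)$ for all $k$ and $s$. On this event $M\le7920\,\Gamma$.

**2.** For countable $T$, carry out this construction on finite sets increasing to $T$. The supremum in (21) is almost surely finite, and its law depends only on $w$. So the finite-dimensional distributions are tight and converge along a subsequence. Both (9) and the lower bound for the probabilities of closed cubes pass to the limit. ∎

We now prescribe the law of the increments exactly. Let $Z$ be a symmetric variable that is not identically zero. A *$Z$-field* is a field on a finite set that vanishes at one point and whose increments are all distributed as constant multiples of $Z$.

We say that $Z$ *forces Fernique's inequality* if there is a function $h(x)\to0$ such that, for every $Z$-field and every $u>0$,
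$${\bf P}(M\le u)\ge1/2\quad\Longrightarrow\quad{\bf P}(M>xu)\le h(x)\ \text{ for all }x>0. \tag{22}$$

**Theorem 3.**

**A.** *A symmetric infinitely divisible $Z\ne0$ forces Fernique's inequality if and only if it is normal.*

**B.** *Let $Z=\rho g\ne0$, where $g$ is standard normal and $\rho\ge0$ is independent of $g$. Then $Z$ forces Fernique's inequality if and only if $\rho$ lies almost surely between two positive constants.*

*In the positive cases one can take $h(x)=Ce^{-cx^2}$.*

**Proof.**

**1.** Take $\Phi(u)=e^{u^2}-1$ and $w(\lambda)=\lambda^2$. Then $F(p)=2\sqrt p$ for $p\ge1$, and (5) holds. If $\rho$ lies between two positive constants, all multiples of $Z$ are $L$-smooth with one $L$. Since the field vanishes at a point, (10) gives $\|\theta(t)\|\le Cu$ for all $t$. Now (6) and (2) give (22) with $h(x)=Ce^{-cx^2}$. This includes the normal case.

**2.** In the remaining cases fix $x$. We construct two fields $\theta^-,\theta^+$ on $\{1,\dots,N\}$ whose increments between distinct points all have the law of $Z$. We normalize them by subtracting the value at $1$, which does not affect the asymptotics below. For suitable $N$ and $u$, their maxima will satisfy
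$${\bf P}(M^-\le u)\ge3/4,\qquad{\bf P}(M^+>xu)\ge3/4. \tag{23}$$
Choosing $\theta^-$ with probability $2/3$ and $\theta^+$ otherwise then gives a $Z$-field with ${\bf P}(M\le u)\ge1/2$ and ${\bf P}(M>xu)\ge1/4$. As $x$ is arbitrary, (22) fails.

Below, $g_n,g'_n$ are standard normal and $\epsilon_{j,n}$ are random signs. All the ingredients are independent.

**3.** Let $Z$ be infinitely divisible, with Gaussian variance $\sigma^2$ and Lévy measure $\Pi\ne0$. Let $(Y_j)$ be a Poisson point process of intensity $2\Pi$, so that $\sum Y_j^2<\infty$ almost surely. Put
$$\theta^-(n)=\sigma g_n/\sqrt2+\tfrac12\sum_jY_j\epsilon_{j,n}.$$
The increments have the law of $Z$, because
$${\bf E}\prod_j\cos^2(\lambda Y_j/2)=\exp\Big(-\int(1-\cos\lambda y)\,\Pi(dy)\Big).$$
Given $(Y_j)$, the variables $\theta^-(n)$ are subgaussian with a common finite parameter. So $M^-/\sqrt{\log N}$ is bounded in probability.

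Let the $\theta^+(n)$ be independent, with characteristic function $({\bf E}e^{i\lambda Z})^{1/2}$. Each has an independent, non-trivial compound Poisson summand whose jumps exceed a positive constant. Hence ${\bf P}(\theta^+(n)>y)\ge e^{-Cy\log y}$ for large $y$. It follows that $M^+/\sqrt{\log N}\to\infty$ in probability, which gives (23).

**4.** Let $Z=\rho g$, and let $K>0$ satisfy $q:={\bf P}(\rho\le K)\in(0,1)$. Let $\rho_-$ and $\rho_+$ have the laws of $\rho$ conditioned on $\rho\le K$ and on $\rho>K$. Take independent labels $j(n)$ with ${\bf P}(j(n)=j(n'))=q$ for $n\ne n'$, and put
$$\theta(n)=\Big(\rho_-g_n+\sqrt{\rho_+^2-\rho_-^2}\;g'_{j(n)}\Big)\Big/\sqrt2 .$$
An increment is conditionally normal, with variance $\rho_-^2$ if the two labels agree and $\rho_+^2$ otherwise. So it has the law of $Z$.

There are two ways to choose the labels.

- They may be identically distributed on a fixed finite set, with probabilities whose squares sum to $q$. Then $M/\sqrt{\log N}\to\rho_-\le K$.
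- We may put $j(n)=0$ with probability $\sqrt q$ and $j(n)=n$ otherwise. Then a positive proportion of the $\theta(n)$ are conditionally independent with variance $\rho_+^2/2$. Hence $\liminf M/\sqrt{\log N}\ge\rho_+>K$.

If $\rho$ does not lie between two positive constants, there are $0<K_1<K_2$ with $K_2\ge4xK_1$, ${\bf P}(\rho\le K_1)>0$ and ${\bf P}(\rho>K_2)>0$. Use the first choice with $K_1$ for $\theta^-$, and the second with $K_2$ for $\theta^+$. Then (23) holds for large $N$, with $u=2K_1\sqrt{\log N}$. ∎

**Remark 1.** Let $\Phi(u)=e^{|u|^\alpha}-1$ with $\alpha>1$, and let $\beta=\alpha/(\alpha-1)$. For $w(\lambda)=\lambda^\beta$, both $F(p)$ and $Q(p)$ are of order $p^{1/\alpha}$. This pair is admissible: take the density proportional to $|f|^2$, where $f\ne0$ belongs to the Gelfand–Shilov space $S^{1/\beta}_{1/\alpha}$ [6, Ch. IV]. So $H$ holds at the rate $\lambda^\beta$.

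For every rate $w=o(\lambda^\beta)$ we have $F=o(Q)$, and $H$ fails. In particular, for subgaussian tails no decay of the characteristic functions of the form $e^{-o(\lambda^2)}$ is sufficient.

**Remark 2.** By dominated convergence, $F(p)=o(p)$ for every rate. Hence (5) never holds for $\Phi(u)=e^{|u|}-1$, nor for the power functions used in [13]. For these spaces $H$ fails at every admissible rate of smoothness.

**Remark 3.** Inequality (6) compares distributions. Under the assumptions of Theorem 1A, the maximum therefore belongs to every rearrangement invariant Banach function space that contains all the $\theta(t)$. This covers the Lorentz and Grand Lebesgue spaces considered in [13].

**Remark 4.** Theorem 1 concerns classes described by a tail bound and a monotone bound on characteristic functions. For increments with an exactly prescribed law, we have obtained a classification only for the two families in Theorem 3.
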